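# Minimax Rates for Off-policy Evaluation under Interactive Double Inhomogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Bian, Shi, Qi and Wang evaluate a policy from $N$ trajectories of length $T$ at the rate $(NT)^{-1/2}$, assuming that individual and time effects enter the dynamics additively. We study how much of this rate survives when the effects interact and may depend on the action. We assume finite observation and action spaces, positive and geometrically forgetting transitions, and a known stationary behavior policy. Overlap and forgetting determine an exponent $\kappa\in(0,1)$. With a fixed number of factors and $N\le T^{1/\kappa}$, the minimax error is $(NT)^{-1/2}(1+\sqrt{T^\kappa/N})$. With bounded factors of arbitrary dimension and $N\le T$, it is $(NT)^{-1/2}(T/N)^{\kappa/2}$. Both rates hold up to logarithms, and the lower bounds use a randomized experiment with two states and two actions. For wider panels our bounds match once the number or squared size of the factors is logarithmic. The upper bounds rest on an expansion of importance weights that cancels pilot errors to any order, although each transition kernel is observed only once.

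## 1 Introduction

Off-policy evaluation (OPE) estimates the value of a target policy from data generated by a behavior policy. In a homogeneous Markov decision process with good mixing and coverage, $N$ trajectories of length $T$ allow an error of order $(NT)^{-1/2}$ (Kallus and Uehara, 2022). In many applications the dynamics differ across both subjects and periods. Bian et al. (2023) describe such environments by additive individual and time effects. Up to logarithms and a sieve approximation error, they report the rates $(NT)^{-1/2}$, $T^{-1/2}$, $N^{-1/2}$ and $\min(N,T)^{-1/2}$ for the average, individual-specific, time-specific, and individual- and time-specific values.

***Motivation.*** Section 3.2 of Bian et al. (2023) proposes two relaxations of additivity: effects that depend on the action, and interactive effects $\gamma_i^\top\alpha_t$. No rates are given for either. We ask what is achievable when the transitions have both features.

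Existing results leave this question open. Yu et al. (2024) allow non-additive two-way factors, but their guarantee takes the estimation errors of the factors and transitions as inputs. Johari, Peng and Xing (2025) bound the bias and variance of a truncated policy gradient estimator under arbitrary nonstationarity. Hu and Wager (2023) show that truncated importance weighting is minimax in partially observed environments. Their rate is $(NT)^{-(1-\kappa)/2}$, where

$$
\kappa=\frac{\log W}{\log (W/\rho^2)}, \tag{1.1}
$$

$W$ bounds the importance ratio and $\rho$ is the forgetting rate. Their estimator makes no use of a factor structure. In linear panel regression, Armstrong, Weidner and Zeleneev (2022) allow weak factors and attain the parametric rate when $N$ and $T$ are comparable, but their model excludes lagged outcomes.

***Challenges.*** The usual doubly robust argument needs nuisance errors below $(NT)^{-1/4}$. Here some parameters are informed by only $\min(N,T)$ observations, so that accuracy is unavailable. Higher-order corrections (Robins et al., 2008; Shi et al., 2021) relax the requirement by combining different observations from one law. In our setting, no two observations need share a law.

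***Contributions.*** First, we determine the following minimax errors for the average value, up to logarithms, under Assumptions 1–3 below. The lower bounds are proved for an experiment with two states and two actions.

| Latent structure | Error multiplied by $\sqrt{NT}$ | Range |
|---|---|---|
| Additive | $1$ | $\log N\asymp\log T$ |
| A fixed number of factors | $1+\sqrt{T^{\kappa}/N}$ | $N\le T^{1/\kappa}$ |
| Factors of any dimension, $\lVert\gamma_i\rVert^2\lVert\alpha_t\rVert^2\le h$ | $\{h^2\max(N/T,T/N)\}^{\kappa/2}$ | $N\le T$ or $h\ge C_0\log(NT)$ |

In the last row, $1\le h\le\min(N,T)$. Thus, in a long panel, a single factor makes about $T^\kappa$ subjects necessary for the parametric rate. That many suffice for any fixed number of factors.

Second, we show that a single factor also rules out the other three rates of Bian et al. (2023).

Third, we construct weights whose bias is an arbitrarily high power of the pilot error. Given the pilot, they use only a short stretch of one trajectory.

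***Organization.*** Section 2 defines the models. Sections 3 and 4 present the estimators and the hard environments. Section 5 states the theorems and the cases they leave open. All proofs are in the Appendix.

## 2 Doubly Inhomogeneous Decision Processes with Interactive Effects

***Data.*** We observe $N\ge2$ independent trajectories $\{(O_{i,t},A_{i,t},R_{i,t},O_{i,t+1})\}_{t\le T}$ with $T\ge2$. The spaces $\mathcal O$ and $\mathcal A$ are finite, and $|R_{i,t}|\le1$. Given the past, $(O_{i,t+1},R_{i,t})$ is drawn from a kernel that depends only on $(i,t,O_{i,t},A_{i,t})$. Its first marginal is $p_{i,t}(o'|o,a)$. We call $(i,t)$ a *cell*, and a row or column of cells a *line*.

**Assumption 1 (Overlap).** Given the past, $A_{i,t}$ is drawn from a known policy $b(\cdot|O_{i,t})$. The target policy satisfies $\pi(a|o)\le Wb(a|o)$ for some $W>1$. Pairs with $b(a|o)=0$ are ignored throughout.

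**Assumption 2 (Forgetting).** In every cell, any two of the distributions $p_{i,t}(\cdot|o,a)$ are within total variation distance $\rho\in(0,1)$.

**Assumption 3 (Coverage).** All initial and transition probabilities are at least $c_0$, where $0<c_0\le(1-\rho)/4$.

The additive mixture model of Bian et al. (2023) satisfies Assumption 2 with $\rho$ equal to its mixing weight $\pi_0$.

***Model.*** For each $(o,a,o')$, suppose that

$$
p_{i,t}(o'|o,a)=\theta_i+\lambda_t+\gamma_i^\top\alpha_t. \tag{2.1}
$$

The terms on the right are unknown and nonrandom, and may depend on $(o,a,o')$. The reward distributions are unrestricted. For an integer $1\le h\le\min(N,T)$, we consider two classes of environments satisfying Assumptions 1–3 and (2.1).

- In $\mathcal F_h$, the vectors $\gamma_i$ and $\alpha_t$ lie in $\mathbb R^h$.
- In $\mathcal B_h$, they have any dimension and satisfy $\|\gamma_i\|_2^2\|\alpha_t\|_2^2\le h$ for all $i,t$.

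The second condition is a max-norm constraint (Srebro and Shraibman, 2005). Neither class requires the factors to be strong. We write $\mathcal F_0$ for the additive class, in which the last term of (2.1) is absent.

***Estimands.*** Following Bian et al. (2023), define

$$
\eta^\pi_{i,t}=\mathbb E^\pi(R_{i,t}|O_{i,1}),\qquad
\eta_i^\pi=\frac1T\sum_t\eta^\pi_{i,t},\qquad
\eta_t^\pi=\frac1N\sum_i\mathbb E^\pi R_{i,t},\qquad
\eta^\pi=\frac1T\sum_t\eta_t^\pi .
$$

The minimax risk over a class $\mathcal P$ is $\mathfrak R(\mathcal P)=\inf_{\widehat\eta}\sup_{\mathcal P}\mathbb E|\widehat\eta-\eta^\pi|$.

***Notation.*** Put $n=NT$, $m=\min(N,T)$, $M=\max(N,T)$ and $L=\log n$. Constants $c,C>0$ may depend on the spaces, on $b,W,\rho,c_0$, and on the fixed order $j$ introduced below. They do not depend on $N$, $T$ or $h$. We write $x\lesssim y$ if $x\le CL^Cy$.

## 3 Higher-order Weighted OPE

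***Challenge.*** A product of $k$ importance ratios can have variance of order $W^k$. Conditioning the product on its endpoints removes this growth, as in conditional importance sampling (Rowland et al., 2020). However, the conditional expectation depends on the unknown kernels. We compute it from working kernels and then correct the error recursively.

***Weights.*** Fix a subject and drop $i$. Let

$$
w_u=\frac{\pi(A_u|O_u)}{b(A_u|O_u)},\qquad w_{u:v}=\prod_{l=u}^{v-1}w_l .
$$

Take working kernels $\widehat p$ with entries at least $c_0$. Let $\widehat P^\pi_{u:v}$ and $\widehat P^b_{u:v}$ be their transition matrices from time $u$ to time $v$ under the two policies. Set $\widehat\omega_{u,u}=1$ and, for $u<v$,

$$
\widehat\omega_{u,v}=\frac{\widehat P^\pi_{u:v}(O_u,O_v)}{\widehat P^b_{u:v}(O_u,O_v)},\qquad
\xi_{u,v}=\widehat\omega_{u,v-1}w_{v-1}-\widehat\omega_{u,v}.
$$

Starting from $\omega^{(0)}=0$, define the weights of order $j$ by

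$$
\omega^{(j)}_{u,v}=\widehat\omega_{u,v}+\sum_{l=u+1}^{v}\xi_{u,l}\,\omega^{(j-1)}_{l,v}. \tag{3.1}
$$

Choose an integer $K\le CL$ with $\rho^K\le1/n$ and $(1-c_0)^K\le n^{-2}$. The *window* of $(i,t)$ consists of the cells $(i,s),\dots,(i,t)$, where $s=\max(1,t-K)$. For $k\ge0$, put $s'=\max(s,t-k)$ and

$$
X^{(k)}_{i,t}=\Big\{1+\sum_{u=s}^{s'-1}\omega^{(j)}_{s,u}(w_u-1)\Big\}\,w_{s':t+1}R_t. \tag{3.2}
$$

As in Yuan et al. (2021), the most recent steps receive exact ratios. The factor in braces has mean exactly one for any working kernels. This property lets forgetting shrink the remaining bias.

Let $\delta_{i,t}$ be the largest entrywise difference between $\widehat p$ and $p$ in the window of $(i,t)$. Let $\mu^{(k)}_{i,t}=\mathbb E(X^{(k)}_{i,t}|O_{i,s})$, computed with $\widehat p$ held fixed.

**Proposition 1.** *Under Assumptions 1–3, for nonrandom working kernels and fixed $j\ge1$,*

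$$
|X^{(k)}_{i,t}|\lesssim W^k,\qquad
\mathbb E\{(X^{(k)}_{i,t})^2|O_{i,s}\}\lesssim W^k,\qquad
|\mu^{(k)}_{i,t}-\eta^\pi_{i,t}|\lesssim\rho^k\delta_{i,t}^{\,j}+n^{-1}.
$$

### 3.1 A Minimum Distance Pilot Estimator

Draw marks $Z_{i,t}\sim\text{Bernoulli}(q)$ with $q=1/(4K+2)$, independently of each other and of the data. Call $(i,u)$ a *training cell* if no marked cell $(i,t)$ has $|t-u|\le K$. Each cell is a training cell with probability at least $1/2$.

Fix $(o,a,o')$. Let $\Theta\subset[0,1]^{N\times T}$ be the set of matrices allowed by (2.1) in the given class. Let $D_{i,t}$ indicate that $(i,t)$ is a training cell with $(O_{i,t},A_{i,t})=(o,a)$, and let $Y_{i,t}=\mathbb I(O_{i,t+1}=o')$.

For each rectangle $Q=I\times J$ and dyadic $\tau\in[1/n,1]$, take a smallest sup-norm $\tau$-net $\mathcal N$ of $\Theta$ restricted to $Q$. Each pair $\Gamma',\Gamma''\in\mathcal N$ defines a *test* $(g,x)$, with $g$ supported on $Q$:

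$$
g=\operatorname{sign}(\Gamma'-\Gamma'')\,\mathbb I(|\Gamma'-\Gamma''|>3\tau),\qquad
x=x(Q,\tau)=2\log|\mathcal N|+3(|I|+|J|)L .
$$

For $\mathcal F_0$, use instead the indicators $g$ of single lines, with $x=4L$. Write $|g|$ for the size of the support of $g$. In the spirit of Yatracos (1985), choose $\widehat\Gamma\in\Theta$ such that every test satisfies

$$
\Big|\sum_{i,t}g_{i,t}D_{i,t}(Y_{i,t}-\widehat\Gamma_{i,t})\Big|\le\sqrt{2|g|x}. \tag{3.3}
$$

If there is no solution, use a fixed default. After doing this for all $(o,a,o')$, project each estimated vector in sup norm onto the probability vectors with entries at least $c_0$. This gives $\widehat p$, and the projection at most doubles the error.

**Proposition 2.** *Each statement holds with probability $1-O(1/n)$, uniformly over its class.*

1. *In $\mathcal B_h$, $\sum_{i,t}\delta_{i,t}^4\lesssim hM$.*
2. *In $\mathcal F_h$, $\sum_{i,t}\delta_{i,t}^2\lesssim hM$. Moreover, for a known $1\le H\lesssim h^2$ and every $\tau\in(0,1]$, at most $H\tau^{-2}$ lines cover all cells with $\delta_{i,t}>\tau$.*
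3. *In $\mathcal F_0$, if $m\ge n^\epsilon$ for a fixed $\epsilon>0$, then $\max_{i,t}\delta_{i,t}\lesssim m^{-1/2}$. The constants may depend on $\epsilon$.*

### 3.2 The Value Estimators

Write $\bar X^{(k)}=(qn)^{-1}\sum_{i,t}Z_{i,t}X^{(k)}_{i,t}$. In $\mathcal F_h$, large pilot errors lie on a few unknown lines. We therefore search for those lines and use long products of ratios only there.

**Algorithm 1.**

1. Draw the marks and compute $\widehat p$.
2. For $\mathcal B_h$, take $j=4$ and the largest integer $k$ with $(W/\rho^2)^k\le h^2M/m$. Set $\widehat\eta=\bar X^{(k)}$.
3. For $\mathcal F_h$, take $j\ge2$ with $W^{-(j-2)/4}\le\rho$, and the largest integer $k_*$ with $(W/\rho^2)^{k_*}\le M$. For $0\le k<k_*$, put $\tau_k=W^{-(k_*-k)/4}$. Let $\mathcal C_k$ consist of all unions of at most $\lceil H\tau_k^{-2}\rceil$ lines. Define

$$
\Sigma_k(S)=\sum_{(i,t)\in S}Z_{i,t}\big(X^{(k+1)}_{i,t}-X^{(k)}_{i,t}\big),\qquad
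\widehat S_k\in\arg\min_{S\in\mathcal C_k}\max_{S'\in\mathcal C_k}|\Sigma_k(S'\setminus S)|,
$$

   and set $\widehat\eta=\bar X^{(0)}+(qn)^{-1}\sum_{k<k_*}\Sigma_k(\widehat S_k)$.

4. Truncate $\widehat\eta$ to $[-1,1]$.

Averaging over the marks gives a nonrandomized estimator with no larger risk. The searches are exhaustive, and we make no claim of computational efficiency.

## 4 Hard Environments

The *binary experiment* has $\mathcal O=\{-1,1\}$, $\mathcal A=\{0,1\}$, $b(1|o)=1/W$ and $\pi(1|o)=1$. Let $O_{i,1}$ be uniform, let $R_{i,t}=O_{i,t+1}$, and set

$$
\mathbb E(O_{i,t+1}|O_{i,t}=o,A_{i,t}=a)=\lambda_t+\rho z_{i,t}\,ao, \tag{4.1}
$$

where $|\lambda_t|\le\lambda:=(1-\rho)/2$ and $|z_{i,t}|\le1$. Assumptions 1–3 hold. The environment lies in $\mathcal F_h$ if the matrix $z$ has rank at most $h$. It lies in $\mathcal B_h$ if $z_{i,t}=\gamma_i^\top\alpha_t$ with $\|\gamma_i\|^2\|\alpha_t\|^2\le h$.

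***Blocks.*** Cut time into $T_k=\lfloor T/(k+1)\rfloor$ intervals of length $k+1$, plus a remainder. Put $\lambda_t=\lambda$ in the first period of each interval and $\lambda_t=0$ elsewhere. Put $z_{i,t}=0$ in these first periods and in the remainder. A *block* is one interval of one subject. It has $k$ free coefficients $(z_1,\dots,z_k)$.

***Priors.*** We use two pairs of laws $\nu_\pm$ for these coefficients. Each law draws the zero vector with probability $1/2$. Otherwise it draws as follows.

- The *sign priors* draw a uniform sign vector with product $\pm1$. Put $\sigma=\rho$.
- The *constant priors* set $z_1=\dots=z_k=\cos\vartheta$, where $\vartheta$ has density proportional to $1\pm\cos k\vartheta$ on a full period. Put $\sigma=\rho/2$.

In both cases, the product of any proper subset of the coefficients has the same mean under $\nu_+$ and $\nu_-$. The means of $\rho^kz_1\cdots z_k$ differ by $\sigma^k$. For the constant priors, this holds because $\cos k\vartheta$ has Fourier coefficient $0$ in $\cos^l\vartheta$ for $l<k$, and coefficient $2^{1-k}$ in $\cos^k\vartheta$.

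A block therefore carries information about the sign $\pm$ only when it is treated $k$ times in a row. We also hide each active block among inactive ones. Moment matching is classical (Lepski, Nemirovski and Spokoiny, 1999) and was used for bandit OPE by Ma et al. (2022). Random supports are standard for sparse linear functionals (Collier, Comminges and Tsybakov, 2017).

**Proposition 3.** *Take $G$ disjoint groups of $d$ blocks each. Independently in each group, activate one block uniformly at random and draw its coefficients from $\nu_\pm$. Set all other coefficients to zero. Suppose that $\mathcal P$ contains $\mathcal F_0$ and all the resulting environments. If $4(G/d)\sigma^{2k}\le W^k$, then*

$$
\mathfrak R(\mathcal P)\ge c\,(n^{-1/2}+G\sigma^k/n).
$$

**Remark 1.** Recoding the action as $A_{i,t}O_{i,t}\in\{-1,0,1\}$ removes the current observation from (4.1). The lower bounds thus also hold, with three actions, when the factors interact only with the action. They do not cover interactive terms that are free of both the action and the observation, such as the one in the factor reward model of Bian et al. (2023).

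## 5 Theoretical Results

***Summary.*** Theorems 1 and 2 treat the average value over $\mathcal F_h$ and $\mathcal B_h$. Theorem 3 treats the other three values. The upper bounds hold for all finite spaces and all policies satisfying Assumption 1. The lower bounds hold in the binary experiment, for every $W>1$ and $\rho\in(0,1)$. Let $C_0$ be a sufficiently large constant, and put

$$
\kappa'=\frac{\log W}{\log(4W/\rho^2)}\in(0,\kappa).
$$

***Results.***

**Theorem 1 (Finitely Many Factors).** *Let $1\le h\le m$.*

1. *$\mathfrak R(\mathcal F_h)\lesssim n^{-1/2}\big(1+h^2\sqrt{M^\kappa/m}\big)$. Also, $\mathfrak R(\mathcal F_0)\lesssim n^{-1/2}$ if $m\ge n^\epsilon$, with constants depending on $\epsilon>0$.*
2. *In the binary experiment, if $N\le T^{1/\kappa}$ or $h\ge C_0L$, then $\mathfrak R(\mathcal F_h)\gtrsim n^{-1/2}\big(1+\sqrt{M^\kappa/m}\big)$.*
3. *In the binary experiment, if $T\ge C_0L$, then $\mathfrak R(\mathcal F_1)\gtrsim n^{-1/2}\sqrt{N^{\kappa'}/T}$.*

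The first two parts match when $h$ is at most a power of $L$. For fixed $h$ and $N\asymp T^a$, the parametric rate is attainable up to logarithms when $\kappa\le a\le1/\kappa$. It is unattainable when $a<\kappa$ or $a>1/\kappa'$.

**Theorem 2 (Bounded Factors of Any Dimension).** *Let $1\le h\le m$.*

1. *$\mathfrak R(\mathcal B_h)\lesssim n^{-1/2}(h^2M/m)^{\kappa/2}$.*
2. *In the binary experiment, if $N\le T$ or $h\ge C_0L$, then $\mathfrak R(\mathcal B_h)\gtrsim n^{-1/2}(h^2M/m)^{\kappa/2}$.*
3. *In the binary experiment, if $N\ge T\ge C_0L$, then $\mathfrak R(\mathcal B_1)\gtrsim n^{-1/2}(N/T)^{\kappa'/2}$.*

For fixed $h$ and $N\asymp T^a$, the parametric rate is now attainable up to logarithms exactly when $a=1$. At $h=m$, the factor condition is vacuous and the bound becomes the rate of Hu and Wager (2023). For smaller $h$, it improves on that rate by the factor $(h/m)^\kappa$, up to logarithms.

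For example, a fair coin and $\rho=2^{-1/2}$ give $\kappa=1/2$. With $N\asymp\sqrt T$ subjects, a fixed number of factors costs only logarithms. Bounded factors of unrestricted dimension cost a further factor $T^{1/8}$.

**Theorem 3 (Individual- and Time-specific Values).** *In the binary experiment, the minimax absolute error over $\mathcal F_1\cap\mathcal B_1$ is at least*

1. *$c\,T^{-(1-\kappa)/2}/\log T$ for $\eta_i^\pi$, however large $N$ is;*
2. *$c\,N^{-(1-\kappa')/2}$ for $\eta_t^\pi$ when $t\ge C_0\log N$, however large $T$ is;*
3. *$c$ for $\eta_{i,t}^\pi$ when $t\ge2$.*

For fixed $h$, we do not determine the exact exponent when $N>T^{1/\kappa}$ in Theorem 1, or when $N>T$ in Theorem 2. We also leave open the optimal logarithmic factors and the dependence of $\mathfrak R(\mathcal F_h)$ on a polynomially growing $h$.

## Appendix: Proofs

### A.1 Proof of Proposition 1

All segments below lie in one window. We have $0\le\widehat\omega\le1/c_0$, so $|\xi|\le C$. Induction in (3.1) gives $|\omega^{(j)}|\le(CK)^j$. The first two claims follow because $w_u\le W$ and $\mathbb E(w_u^2|O_u)\le W$.

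For a function $F$ of $(O_u,A_u,\dots,A_{v-1},O_v)$, define the matrix

$$
[F](o,o')=\mathbb E\{F\,\mathbb I(O_v=o')\mid O_u=o\}.
$$

Let $\|\cdot\|$ be the largest absolute row sum. The Markov property gives $[FF']=[F][F']$ for functions of adjacent segments. Also, $[w_{u:v}]=P^\pi_{u:v}$, which has norm one.

If the data followed $\widehat p$, both $[\widehat\omega_{u,v-1}w_{v-1}]$ and $[\widehat\omega_{u,v}]$ would equal $\widehat P^\pi_{u:v}$. Then $[\xi_{u,v}]$ would vanish. From a common starting point, the true and working laws of a segment are within total variation distance $K|\mathcal O|\delta_{i,t}$. Hence $\|[\xi_{u,v}]\|\le CK\delta_{i,t}$ under the true law.

Telescoping gives $w_{u:v}=\widehat\omega_{u,v}+\sum_{l=u+1}^v\xi_{u,l}w_{l:v}$. Subtracting (3.1),

$$
w_{u:v}-\omega^{(j)}_{u,v}=\sum_{l=u+1}^v\xi_{u,l}\big(w_{l:v}-\omega^{(j-1)}_{l,v}\big).
$$

By induction, $\|[w_{u:v}-\omega^{(j)}_{u,v}]\|\le(CK^2\delta_{i,t})^j$.

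Let $V_u(o)=\mathbb E^\pi(R_t|O_u=o)$. By Assumption 2, its oscillation (maximum minus minimum) is at most $2\rho^{t-u}$. Since $w_{s:s'}=1+\sum_{u=s}^{s'-1}w_{s:u}(w_u-1)$, we have, as functions of $O_s$,

$$
V_s-\mu^{(k)}_{i,t}=\sum_{u=s}^{s'-1}[w_{s:u}-\omega^{(j)}_{s,u}]\,(P^\pi_{u:u+1}-P^b_{u:u+1})\,P^b_{u+1:s'}V_{s'} .
$$

The sum is empty if $s'=s$. Otherwise $t-s'=k$. The difference of transition matrices annihilates constants, so the sum is $\lesssim\rho^k\delta_{i,t}^j$ in absolute value.

Finally, $V_s(O_s)=\eta^\pi_{i,t}$ if $s=1$. If $s>1$, then $\eta^\pi_{i,t}$ is an average of values of $V_s$, whose oscillation is at most $2\rho^K\le2/n$. ∎

### A.2 Proof of Proposition 2

Fix $(o,a,o')$. Let $\Gamma$ be the true matrix and $\Delta=\widehat\Gamma-\Gamma$. It suffices to prove the claims for $|\Delta|$. Indeed, combining coordinates and projecting costs a constant. Taking maxima over windows multiplies sums and numbers of lines by at most $K+1$.

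***Step 1: counting large errors.*** Fix a test $(g,x)$. Given the marks, Azuma's inequality shows that $\Gamma$ satisfies (3.3) with probability at least $1-2e^{-x}$.

Changing the mark at $(i,t)$ changes the number of training cells in the support of $g$ by at most $\sum_{|u-t|\le K}|g_{i,u}|$. The squares of these quantities sum to at most $(2K+1)^2|g|$. At a training cell, $D_{i,t}=1$ has probability at least $c_0b(a|o)$ given all earlier observations and actions. The bounded differences inequality for the marks and Azuma's inequality for the data therefore give

$$
\sum_{i,t}|g_{i,t}|D_{i,t}\ge c|g|-CK\sqrt{|g|x} \tag{A.1}
$$

with probability at least $1-2e^{-x}$. The choice of $x$ permits a union bound over all tests, with total failure probability $O(1/n)$. We work on the resulting event.

For $\mathcal F_h$ and $\mathcal B_h$, fix $Q$ and $\tau$. Take the test formed from net points within $\tau$ of $\widehat\Gamma$ and $\Gamma$. Its support contains all cells of $Q$ with $|\Delta|>5\tau$, and $g\Delta>\tau$ on its support. Both matrices satisfy (3.3), so

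$$
\tau\sum_{i,t}|g_{i,t}|D_{i,t}\le2\sqrt{2|g|x}.
$$

Together with (A.1), this yields

$$
\#\{(i,t)\in Q:|\Delta_{i,t}|>5\tau\}\le CK^2x(Q,\tau)/\tau^2. \tag{A.2}
$$

***Step 2: the class $\mathcal F_h$.*** A matrix on $I\times J$ of rank at most $r$, with entries in $[-2,2]$, can be written $UV^\top$. Here $U$ has at most $\min(r,n)$ orthonormal columns, and the entries of $V$ are at most $2\sqrt n$ in absolute value. Rounding both factors to multiples of $n^{-5}$ gives a sup-norm $(2n)^{-1}$-net with log-cardinality at most $Cr(|I|+|J|)L$.

Matrices in $\Theta$ have rank at most $h+2$, so $x(Q,\tau)\lesssim h(|I|+|J|)$. Sum (A.2) over dyadic scales. Errors below $10/n$ contribute at most a constant, and thus

$$
\|\Delta_{I\times J}\|_F^2\lesssim h(|I|+|J|)\qquad\text{for all }I,J. \tag{A.3}
$$

The full rectangle gives the first claim.

Suppose now that $\ell$ cells in distinct rows and columns have $|\Delta|>\tau$. Let $Q$ be the square they span. A signed permutation matrix has operator norm one, and $\Delta$ has rank at most $2h+4$. Writing $\|\cdot\|_*$ for the nuclear norm, (A.3) gives

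$$
\ell\tau\le\|\Delta_Q\|_*\le\sqrt{2h+4}\,\|\Delta_Q\|_F\lesssim h\sqrt\ell .
$$

Hence $\ell\lesssim h^2\tau^{-2}$. By König's theorem, the largest such $\ell$ equals the smallest number of lines covering all cells with $|\Delta|>\tau$.

***Step 3: the class $\mathcal B_h$.*** We approximate by low rank matrices, as in Udell and Townsend (2019). The Johnson–Lindenstrauss lemma maps any $N+T$ vectors in the unit ball into dimension $C\varepsilon^{-2}L$, changing each inner product by at most $\varepsilon$. Apply it to the rescaled factors with $\varepsilon=\tau/(2\sqrt h)$. Every matrix in $\Theta$ is then within $\tau/2$ of a matrix of rank at most $Ch\tau^{-2}L$.

The net from Step 2 gives $x(Q,\tau)\lesssim hM\tau^{-2}$ on the full rectangle. By (A.2), the number of errors above $5\tau$ is $\lesssim hM\tau^{-4}$. Summing over scales gives $\sum\Delta_{i,t}^4\lesssim hM$.

***Step 4: the class $\mathcal F_0$.*** We may assume that $n$ is large. By (A.1), a constant fraction of every line has $D=1$. Apply the proof of (A.1) also to the products $D_{i,t}D_{i',t}$ for distinct, hence independent, subjects. With probability $1-O(1/n)$, any two rows then share at least $cT$ columns with $D=1$.

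By (3.3), the average of $\Delta$ over the cells with $D=1$ in any line has absolute value at most some $\varepsilon\lesssim m^{-1/2}$. Write $\Delta_{i,t}=f_i+y_t$. Comparing two rows, and then two columns, gives

$$
\operatorname{osc}(f)\le(1-c)\operatorname{osc}(y)+2\varepsilon,\qquad
\operatorname{osc}(y)\le\operatorname{osc}(f)+2\varepsilon .
$$

Both oscillations are therefore at most $C\varepsilon$. It follows that $|\Delta_{i,t}|\le\operatorname{osc}(y)+\varepsilon\le C\varepsilon$. ∎

### A.3 Proof of the Upper Bounds

***Step 1: separating the pilot from the marked windows.*** Generate the data in each cell from three independent uniform variables: one for the action, one for the next observation, and one for the reward. By Assumption 3, we can arrange that the next observation is a fixed $o_*$ whenever the second variable is below $c_0$. Call this a *reset*. With probability at least $1-1/n$, every $K$ consecutive cells of every subject contain a reset.

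Let $\mathcal H$ be generated by the marks, the initial observations, and the uniform variables outside all marked windows. A training cell $(i,u)$ and its $K$ predecessors lie outside these windows. Form surrogate data at $(i,u)$ by running the process from $o_*$ at time $u-K$, or from $O_{i,1}$ if $u\le K$.

The surrogate data are $\mathcal H$-measurable, and they equal the true training data on the reset event. At a cost of $1/n$ in probability, we may therefore treat $\widehat p$ as $\mathcal H$-measurable.

***Step 2: concentration.*** Condition on $\mathcal H$ and divide the marked cells according to $t$ modulo $K+1$. Windows within one class are disjoint. Reveal the remaining uniform variables subject by subject, in time order. The observation at the start of a window is determined before that window's variables are revealed. The terms $X^{(k)}_{i,t}-\mu^{(k)}_{i,t}$ in one class are thus martingale differences.

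Freedman's (1975) inequality bounds a sum of martingale differences by $\sqrt{2vx}+ax$ in absolute value, with probability at least $1-2e^{-x}$. Here $a$ bounds the differences and $v$ bounds the sum of their conditional variances. By Proposition 1, for any fixed set $S$ of cells and $x\ge1$,

$$
\Big|\sum_{(i,t)\in S}Z_{i,t}\big(X^{(k)}_{i,t}-\mu^{(k)}_{i,t}\big)\Big|\lesssim\sqrt{|S|W^kx}+W^kx \tag{A.4}
$$

with probability at least $1-2(K+1)e^{-x}$.

The variables $\sum_t\eta^\pi_{i,t}$ are independent across subjects, and each has range at most $2/(1-\rho)$. Apply Hoeffding's inequality to them and to the marks. With probability $1-O(1/n)$,

$$
\Big|\frac1{qn}\sum_{i,t}Z_{i,t}\eta^\pi_{i,t}-\eta^\pi\Big|\lesssim n^{-1/2}. \tag{A.5}
$$

For $W^k\le n$, Proposition 1, (A.4) and (A.5) imply that, with probability $1-O(1/n)$,

$$
|\bar X^{(k)}-\eta^\pi|\lesssim\sqrt{W^k/n}+\frac{\rho^k}{n}\sum_{i,t}\delta_{i,t}^{\,j}. \tag{A.6}
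$$

Because the estimators are truncated, the exceptional events add only $O(1/n)$ to the risk.

***Step 3: the classes $\mathcal B_h$ and $\mathcal F_0$.*** Put $y=h^2M/m\in[1,n]$. The choice of $k$ gives $W^k\le y^\kappa$ and $\rho^k\le Cy^{-(1-\kappa)/2}$. Proposition 2 gives $n^{-1}\sum\delta_{i,t}^4\lesssim h/m=\sqrt{y/n}$. Both terms in (A.6) are therefore $\lesssim n^{-1/2}y^{\kappa/2}$, which proves Theorem 2(1).

For $\mathcal F_0$, use $k=0$ and $j\ge1/\epsilon$ in (A.6), together with Proposition 2(3).

***Step 4: the class $\mathcal F_h$.*** Put $\Upsilon=\sqrt{MW^{k_*}}$. The definition of $k_*$ gives $\Upsilon\le M^{(1+\kappa)/2}$ and $\rho^{k_*}M\le C\Upsilon$. Let $\bar\Sigma_k$ be $\Sigma_k$ with each $X$ replaced by its $\mu$.

Write $\ell_k=\lceil H\tau_k^{-2}\rceil$. Sets in $\mathcal C_k$ have at most $\ell_kM$ cells, and $\log|\mathcal C_k|\le C\ell_kL$. Apply (A.4) with $x=C\ell_kL$ and use $W^k\le M$. With probability $1-O(1/n)$, for all $k<k_*$ and $S,S'\in\mathcal C_k$,

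$$
|(\Sigma_k-\bar\Sigma_k)(S\setminus S')|\lesssim\ell_k\sqrt{MW^k}\lesssim h^2\Upsilon. \tag{A.7}
$$

By Proposition 2, some $S_k^*\in\mathcal C_k$ covers all cells with $\delta_{i,t}>\tau_k$. For any set $E$ disjoint from $S_k^*$, Proposition 1 and the choice of $j$ give

$$
|\bar\Sigma_k(E)|\lesssim\rho^k\tau_k^{j-2}\sum_{i,t}\delta_{i,t}^2+1\lesssim\rho^{k_*}hM+1\lesssim h\Upsilon. \tag{A.8}
$$

Thus $\max_{S\in\mathcal C_k}|\Sigma_k(S\setminus S_k^*)|\lesssim h^2\Upsilon$. By minimality, the same bound holds with $\widehat S_k$ in place of $S_k^*$. Consequently,

$$
|\Sigma_k(\widehat S_k)-\Sigma_k(S_k^*)|
=|\Sigma_k(\widehat S_k\setminus S_k^*)-\Sigma_k(S_k^*\setminus\widehat S_k)|\lesssim h^2\Upsilon .
$$

Now use (A.7) with $S'=\emptyset$, and (A.8) with $E$ the complement of $S_k^*$. They show that $\Sigma_k(\widehat S_k)$ differs from $\sum_{i,t}Z_{i,t}(\mu^{(k+1)}_{i,t}-\mu^{(k)}_{i,t})$ by $\lesssim h^2\Upsilon$. Summing over the $k_*\le CL$ values of $k$, the untruncated estimator satisfies

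$$
\Big|qn\widehat\eta-\sum_{i,t}Z_{i,t}\big(X^{(0)}_{i,t}-\mu^{(0)}_{i,t}\big)-\sum_{i,t}Z_{i,t}\mu^{(k_*)}_{i,t}\Big|\lesssim h^2\Upsilon .
$$

The first sum is $\lesssim\sqrt n$ in absolute value by (A.4). Replacing $\mu^{(k_*)}_{i,t}$ by $\eta^\pi_{i,t}$ changes the second by $\lesssim\rho^{k_*}hM+1\lesssim h\Upsilon$. By (A.5),

$$
|\widehat\eta-\eta^\pi|\lesssim n^{-1/2}+h^2\Upsilon/n\le n^{-1/2}\big(1+h^2\sqrt{M^\kappa/m}\big).
$$

This proves Theorem 1(1). ∎

### A.4 Proof of Proposition 3

First take $z=0$ and $\lambda_t\equiv\pm cn^{-1/2}$. The two data laws have Kullback–Leibler divergence at most $1/2$, and their values differ by $2cn^{-1/2}$. Hence

$$
\mathfrak R(\mathcal F_0)\ge cn^{-1/2}. \tag{A.9}
$$

Now consider the block construction. Given $z$, the data from different blocks are independent, because the first transition of each block ignores the past. Let $a_0,\dots,a_k$ be a block's actions and $x_0,\dots,x_k$ the observations they produce. Its likelihood ratio with respect to $z=0$ is

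$$
\prod_{l=1}^k(1+\rho z_la_lx_{l-1}x_l).
$$

Let $\Lambda_\pm$ be the averages of this ratio under $\nu_\pm$. The atom at zero gives $\Lambda_\pm\ge1/2$. Expanding the product and using the matching moments gives

$$
\Lambda_+-\Lambda_-=\sigma^ka_1\cdots a_k\,x_0x_k .
$$

Under $z=0$, this difference has mean zero and variance $\sigma^{2k}W^{-k}$.

The mixture likelihood ratio of a group is the average of $\Lambda_\pm$ over its $d$ blocks. The chi-squared divergence between the two laws of a group is therefore at most $2\sigma^{2k}W^{-k}/d$. Groups are independent, so the two full mixtures have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Under the target policy, $\mathbb E^\pi x_l=\lambda\rho^lz_1\cdots z_l$. The two prior means of $\eta^\pi$ thus differ by $\lambda G\sigma^k/n$. Under either prior, $n\eta^\pi$ is a constant plus $G$ independent terms bounded by one. The prior standard deviation of $\eta^\pi$ is then at most $\sqrt G/n\le n^{-1/2}$. Le Cam's two-point inequality, applied to the prior means, gives

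$$
\mathfrak R(\mathcal P)\ge\frac{\lambda G\sigma^k}{4n}-n^{-1/2}.
$$

Combining this with (A.9) proves the claim. ∎

### A.5 Proof of the Lower Bounds

For $x\ge1$, let $k=k(x)$ be the least positive integer with $4x\sigma^{2k}\le W^k$. Then $k\le C\log(2x)$. Minimality gives $\sigma^k\ge cx^{-(1-\kappa)/2}$ for the sign priors, and the same bound with $\kappa'$ for the constant priors. Proposition 3 applies whenever $G/d\le x$.

Choose $C_0$ so that $k(x)+1\le C_0L$ for all $x\le4n$, and $k(N)+1\le C_0\log N$. In the two constructions with $N\le T$, the case $T<k+1$ occurs only for bounded $n$, where (A.9) suffices.

***Theorem 1(2).*** Suppose that $N\le T$. Use the sign priors with $x=T$ and $d=1$, and let the groups be the $T_k$ blocks of one subject. The matrix $z$ has rank at most one. The risk is

$$
\gtrsim N^{-1}T^{-(1-\kappa)/2}=n^{-1/2}\sqrt{T^\kappa/N}.
$$

If $T<N\le T^{1/\kappa}$, the claim follows from (A.9).

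If $N>T$ and $h\ge C_0L$, use the sign priors with $x=N$ and $d=1$. Let the groups be the first blocks of the $N$ subjects. The rank is at most $k\le h$, and the risk is at least $cT^{-1}N^{-(1-\kappa)/2}=cn^{-1/2}\sqrt{N^\kappa/T}$.

***Theorem 1(3).*** Use the constant priors in the last construction. All nonzero columns of $z$ coincide, so its rank is at most one.

***Theorem 2(2).*** Suppose that $N\le T$. Use the sign priors with $x=2h^2T/N$. In each interval, form $h$ groups of $d=\lfloor N/h\rfloor$ subjects. Then $G=hT_k$ and $G/d\le x$.

Each column of $z$ has at most $h$ nonzero entries. Take $\gamma_i$ to be the $i$th unit vector and $\alpha_t$ the $t$th column. This places the environment in $\mathcal B_h$. The risk is $\gtrsim(h/N)x^{-(1-\kappa)/2}$, which is the claimed order.

Suppose instead that $N>T$ and $h\ge C_0L$. Use the sign priors with $x=4h^2N/T$. For each subject, form $r=\lfloor h/(k+1)\rfloor$ groups of $d=\lfloor T_k/r\rfloor$ blocks. Here $1\le r\le T_k$ and $d\ge T/(4h)$, so $G=Nr$ satisfies $G/d\le x$.

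Each row of $z$ has at most $h$ nonzero entries, so the environment again lies in $\mathcal B_h$. The risk is $\gtrsim(h/T)x^{-(1-\kappa)/2}$, as required.

***Theorem 2(3).*** Use the constant priors with $x=2C_0LN/T\le2N$. Let all blocks of a subject form one group. Then $G/d=N/T_k\le x$.

Index the unit vectors by intervals. Let $\gamma_i$ be the unit vector of subject $i$'s active interval, multiplied by its common coefficient. Let $\alpha_t$ be the unit vector of the interval containing $t$, or zero in first periods and in the remainder. Then $z_{i,t}=\gamma_i^\top\alpha_t$, and the environment lies in $\mathcal B_1$. The risk is at least

$$
cT^{-1}x^{-(1-\kappa')/2}\gtrsim n^{-1/2}(N/T)^{\kappa'/2}.
$$

***Theorem 3.*** Every matrix $z$ used here has rank at most one and entries in $[-1,1]$. The environments thus lie in $\mathcal F_1\cap\mathcal B_1$.

For $\eta_i^\pi$, use the first construction of Theorem 1(2) on subject $i$. Repeat Section A.4 with the normalization $n$ replaced by $T$. The analogue of (A.9) follows by replacing $\lambda_t$ in (4.1) with an individual effect $\pm cT^{-1/2}$ for that subject. This also covers the bounded values of $T$ for which $T<k+1$.

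For $\eta_t^\pi$, use the construction of Theorem 1(3) with a single interval ending at $t$. Then $N\eta_t^\pi$ is a sum of $N$ independent bounded terms, and each term has prior means differing by $\lambda\sigma^k$. Repeat Section A.4 with $n$ replaced by $N$. The analogue of (A.9) follows from a time effect $\pm cN^{-1/2}$ at $t$.

For $\eta_{i,t}^\pi$, set $\lambda_{t-1}=\lambda$ and $z_{i,t}=\pm1$, with all other parameters zero. The two values are $\pm\lambda\rho$, and the two data laws are at total variation distance $\rho/W<1$. Le Cam's inequality completes the proof. ∎
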